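\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}
\title{How the Minimizers of the NC-Proximal Average Can Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimizers of the NC-proximal average can jump as the weights vary. We ask how much jumping is possible in $\R^n$ when minimizers exist and stay in a bounded set. For two functions, we characterize the possible optimal value functions in every dimension and find, up to a constant factor, the least diameter of the set of minimizers that each one requires. For any finite number of functions, we do the same when the minimizers are locally constant on a dense set of weights. The lower bounds need no smoothness or prox-regularity, while the matching examples satisfy the hypotheses of the stability theorem of Hare and Planiden. As an example, let the optimal value for two functions be affine between successive kinks of sizes $c_1^2,c_2^2,\ldots$, where $c_j>0$. This is possible on the line exactly when $\sum c_j<\infty$, in three or more dimensions exactly when $\sum c_j^2<\infty$, and in the plane exactly when $\sum c_j\varphi_j$ converges almost everywhere for every orthonormal sequence $(\varphi_j)$.
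\end{abstract}

\section{Introduction}\label{intro}
Since the 2008 papers \cite{howto,proxbas}, the proximal average has been a standard way of deforming convex functions into one another. Goebel, Hare, and Wang \cite{optval} showed that its optimal value is concave in the weights, and gave conditions under which its minimizer moves continuously. Hare \cite{proxave} adapted the construction to two nonconvex functions, and Hare and Planiden \cite{HP} to any finite number. A variant that agrees with the convex average was later analyzed by Chen, Wang, and Planiden \cite{CWP}.

Let $m\geq2$, and let $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$ be proper, lsc, and prox-bounded, with thresholds less than $r$. The \emph{Moreau envelope} and \emph{proximal point mapping} are
$$e_rf(x):=\inf_y\Big\{f(y)+\frac r2|y-x|^2\Big\},\qquad P_rf(x):=\argmin_y\Big\{f(y)+\frac r2|y-x|^2\Big\}.$$
For $\lambda$ in the unit simplex $\Lambda\subset\R^m$, the \emph{NC-proximal average} is
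$$PA_r(x,\lambda):=-e_{r+\delta(\lambda)}\Big(-\sum_{i=1}^m\lambda_ie_rf_i\Big)(x),$$
where $\delta$ is continuous, zero at the vertices of $\Lambda$, and positive elsewhere. We study its optimal value and its minimizers,
$$v(\lambda):=\inf_xPA_r(x,\lambda),\qquad\Phi(\lambda):=\argmin_xPA_r(x,\lambda).$$

Under Lipschitz assumptions on the mappings $P_rf_i$, both $PA_r$ and its gradient are locally Lipschitz in $\lambda$ away from the vertices \cite[Thm 4.5]{HP}. Nevertheless, \cite[\S5]{HP} gives two functions on the line for which $\Phi$ jumps at one weight. Here we determine how far that example can be taken. The function $v$ keeps a record of the jumps: it is affine where $\Phi$ is at rest, and its slope changes when $\Phi$ moves to a point with different objective values. So we prescribe $v$ and ask how small the diameter of $\Phi(\Lambda):=\bigcup_\lambda\Phi(\lambda)$ can be, and in particular whether it can be finite.

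Up to factors depending only on $m$ and $n$, the answer is $\|\T\|_n/\sqrt r$, where $\T$ is a tree of dyadic cubes built from the slopes of $v$ and $\|\T\|_n$ is an explicit nested radical. We prove this for every nonaffine, concave, Lipschitz $v$ when $m=2$ (Theorem \ref{thm:two}). For arbitrary $m$, we prove it when $v$ is also locally affine on a dense set (Theorems \ref{thm:lower} and \ref{thm:upper}). For instance, if $m=2$ and $v$ is piecewise affine with $N$ equally spaced slopes filling a unit interval, then for fixed $r$ the least diameter has order $\sqrt N$ on the line, $\log N$ in the plane, and $1$ in higher dimensions. For an infinite sequence of jumps in the plane, our condition turns out to coincide with Paszkiewicz's criterion \cite{Pas,Bed} for almost everywhere convergence of orthogonal series.

We know of no earlier bounds of this kind for proximal averages. The closest results concern critical values, because the slopes at which $\Phi$ rests are values of a $\mathcal C^{1+}$ mapping at points where its derivative vanishes. Theorems of Morse--Sard type show that such values form a null set \cite{Bates,HKK}, Yomdin \cite{Yom} bounded their covering numbers, and Bates and Norton \cite{BN} characterized them for real functions of one variable. The measure and covering conditions exclude no bounded countable set of reals when $n=2$. Corollary \ref{cor:sard} gives a condition that is necessary and sufficient in all dimensions.

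Several ingredients come from elsewhere. Building a smooth function from a nested arrangement of critical points goes back to Whitney \cite{Whi}. A recursion like the one defining $\|\T\|_n$ serves as a volume lower bound for embeddings of ultrametrics in \cite{BCIS}. Its variational form is a dyadic version of a functional from the theory of majorizing measures \cite{Tal,Bed}. The two main steps here are to show that this quantity is still a lower bound when neighboring cubes are not separated (Proposition \ref{prop:lower}), and that it can be attained without losing a constant factor in each generation (Proposition \ref{prop:pack}).

\begin{rem}
Our proofs use only that $\delta\geq0$. The results therefore also cover the average of \cite{CWP}, for which $\delta\equiv0$.
\end{rem}

Section \ref{prelim} introduces the objects we need. Section \ref{lower} proves the lower bound, and Section \ref{sharp} constructs functions that match it. Section \ref{two} settles the case of two functions, and Section \ref{example} works out the examples mentioned above.

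\section{Preliminaries}\label{prelim}
We write $q(x)=|x|^2$, $B(x,\epsilon)$ for an open ball, and $|W|$ for the Lebesgue measure of a set $W$. A mapping is $\mathcal C^{1+}$ if its derivative is locally Lipschitz. The letter $C$ denotes positive constants that depend only on $m$ and $n$.

Set $k:=m-1$ and identify $\lambda\in\Lambda$ with $t=(\lambda_1,\ldots,\lambda_k)\in\R^k$. Slopes of $v$ and open subsets of $\Lambda$ refer to these coordinates. Put
$$g_i:=e_rf_i,\qquad a:=(g_1-g_m,\ldots,g_k-g_m),\qquad G_t:=\sum_{i=1}^m\lambda_ig_i=g_m+\langle t,a\rangle.$$
Each $g_i$ is finite and continuous, and each $P_rf_i(x)$ is nonempty \cite[Thm 1.25]{RW}.

\begin{df}
Functions $f_1,\ldots,f_m$ as in Section \ref{intro} are \emph{admissible} if every $\Phi(\lambda)$ is nonempty and $\Phi(\Lambda)$ is bounded. They are \emph{regular} if, in addition, each $f_i$ is finite and level-bounded, $f_i+\frac r2q$ is convex, and $P_rf_i$ is single-valued with $\Lip(P_rf_i-\Id)\leq\frac12$.
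\end{df}

Regular functions meet all the requirements that \cite[Thm 4.5]{HP} places on the $f_i$. In particular, the constant $\rho'$ in that theorem can be taken less than $r$, because $\nabla g_i=r(\Id-P_rf_i)$ has Lipschitz constant at most $r/2$.

The first assertion of the next lemma has known counterparts in \cite{optval}, \cite[Lem 5.1]{HP}, and \cite[\S7]{CWP}.

\begin{lem}\label{lem:reduce}
One has $v(t)=\inf G_t$ and $\Phi(t)=\argmin G_t$. Moreover, for all $t$, all $x,x'\in\R^n$, and all $y_i\in P_rf_i(x)$,
\begin{align}
v(t)&\leq G_t(x)-\frac r2\Big|x-\sum_{i=1}^m\lambda_iy_i\Big|^2,\label{eq:descent}\\
g_i(x')-g_i(x)&\leq r|x-y_i|\,|x'-x|+\frac r2|x'-x|^2.\label{eq:increment}
\end{align}
\end{lem}
\textbf{Proof:} We have $g_i(x')\leq f_i(y_i)+\frac r2|x'-y_i|^2$, with equality at $x'=x$. This gives \eqref{eq:increment}. With $\bar y=\sum\lambda_iy_i$, it also gives
$$G_t(x')\leq G_t(x)-\frac r2|x-\bar y|^2+\frac r2|x'-\bar y|^2.$$
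Since $PA_r(y,\lambda)=\sup_{x'}\{G_t(x')-\frac{r+\delta(\lambda)}2|x'-y|^2\}$, we obtain
$$G_t\leq PA_r(\cdot,\lambda)\qquad\mbox{and}\qquad PA_r(\bar y,\lambda)\leq G_t(x)-\frac r2|x-\bar y|^2.$$
Thus the infima agree, \eqref{eq:descent} holds, and $\Phi(t)\subset\argmin G_t$. If $x$ minimizes $G_t$, then \eqref{eq:descent} forces $\bar y=x$, so $x\in\Phi(t)$.\qed\medskip

It follows that proper, lsc, level-bounded functions are always admissible. For admissible functions, $v$ is concave and Lipschitz, being an infimum of affine functions with bounded slopes. Also, $a(x)$ is a supergradient of $v$ at $t$ whenever $x\in\Phi(t)$.

\begin{df}
A \emph{plateau} of a concave function $v:\Lambda\to\R$ is an open ball in $\Lambda$ on which $v$ is affine. The set of slopes of $v$ on its plateaus is denoted by $E(v)\subset\R^k$. We call $v$ \emph{terraced} if the union of its plateaus is dense in $\Lambda$.
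\end{df}

\begin{lem}\label{lem:plateau}
For admissible functions, an open ball $O\subset\Lambda$ is a plateau of $v$ if and only if $\Phi$ is constant on $O$. In that case, if $p$ is the slope on $O$ and $x\in\Phi(O)$, then $a(x)=p$ and $P_rf_i(x)=\{x\}$ for all $i$.
\end{lem}
\textbf{Proof:} If $\Phi$ is constant on $O$ and $x\in\Phi(O)$, then $v(t)=G_t(x)$ is affine on $O$. Conversely, let $v$ have slope $p$ on $O$, and let $x\in\Phi(t_0)$ with $t_0\in O$. The supergradient $a(x)$ must equal $p$, so $G_t(x)=v(t)$ throughout $O$. Hence $\Phi$ is constant on $O$. By \eqref{eq:descent}, any $y_i\in P_rf_i(x)$ satisfy $x=\sum\lambda_iy_i$ for an open set of weights, so every $y_i$ equals $x$.\qed\medskip

We now define the quantity that appears in our bounds. Fix a half-open cube $Q_0\subset\R^k$, called the \emph{root}. Repeated bisection produces its half-open dyadic subcubes, each of which has $2^k$ children. We let $\epsilon_Q$ be the \emph{square root} of the side length of $Q$, let $o_Q$ be the center of $Q$, and put $\epsilon_0:=\epsilon_{Q_0}$.

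\begin{df}
A \emph{tree} is a family $\T$ of dyadic subcubes of $Q_0$ that contains $Q_0$ and the parent of each of its other members. A \emph{leaf} is a member with no child in $\T$. For finite $\T$, define
\begin{equation}\label{eq:rec}
s(Q):=\epsilon_Q+\Big(\sum_{Q'\in\T\text{ a child of }Q}s(Q')^n\Big)^{1/n},\qquad\|\T\|_n:=s(Q_0).
\end{equation}
For infinite $\T$, let $\|\T\|_n$ be the supremum over its finite subtrees.

If $E\subset\R^k$ is bounded and has at least two points, $\T(E)$ is the tree of cubes that meet $E$. Its root may be any half-open cube that contains $E$ and has side at most $2\diam E$.
\end{df}

Let $\beta:=1-\frac1n$, with the convention $0^0=1$. Given a probability vector $\nu=(\nu_L)$ on the leaves of a finite tree, write $\nu(Q):=\sum_{L\subset Q}\nu_L$.

\begin{lem}\label{lem:var}
For a finite tree,
\begin{equation}\label{eq:var}
\|\T\|_n=\max_\nu\sum_{Q\in\T}\epsilon_Q\,\nu(Q)^\beta.
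\end{equation}
For any tree with $N_j$ cubes in generation $j$,
\begin{equation}\label{eq:count}
\|\T\|_n\leq\epsilon_0\sum_{j\geq0}2^{-j/2}N_j^{1/n},
\end{equation}
with equality if cubes of the same generation always have equally many children in $\T$.
\end{lem}
\textbf{Proof:} For positive $s_i$, H\"older's inequality shows that the maximum of $\sum w_i^\beta s_i$ over probability vectors $w$ is $(\sum s_i^n)^{1/n}$. Induction from the leaves gives \eqref{eq:var}. By the same inequality, generation $j$ contributes at most $\epsilon_02^{-j/2}N_j^{1/n}$ to that sum. In the case of equality described, truncate the tree at any generation and take $\nu$ uniform.\qed\medskip

We use two standard facts. The first is the Whitney--Glaeser extension theorem. The second follows by squaring a regularized distance function.

\begin{thm}[{\cite{Gla}, \cite[Ch.~VI]{Stein}}]\label{thm:whitney}
Let $X\subset\R^n$ be nonempty and let $l\leq m$.
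\begin{enumerate}
\item Suppose that $\gamma:X\to\R^l$ and $L:X\to\R^{l\times n}$ satisfy, for all $x,y\in X$,
$$|\gamma(y)-\gamma(x)-L(x)(y-x)|\leq M|y-x|^2,\qquad\|L(y)-L(x)\|\leq M|y-x|.$$
Then $\gamma$ has a differentiable extension to $\R^n$ with $\nabla\gamma=L$ on $X$ and $\Lip\nabla\gamma\leq CM$.
\item There is a differentiable $\psi:\R^n\to\R$ with $\dist(\cdot,X)^2\leq\psi\leq C\dist(\cdot,X)^2$ and $\Lip\nabla\psi\leq C$.
\end{enumerate}
\end{thm}

\section{Lower Bound}\label{lower}
By Lemma \ref{lem:plateau} and \eqref{eq:increment}, minimizers on plateaus with slopes $p$ and $p'$ are at least a multiple of $|p-p'|^{1/2}$ apart. Counting disjoint balls exploits this at one scale only. The next proposition uses the Sobolev inequality to add up the contributions of all scales.

\begin{prop}\label{prop:lower}
Let $Z\subset\R^n$ be bounded, and let $\pi:Z\to\R^k$ satisfy $|\pi(z)-\pi(z')|\leq|z-z'|^2$. Let $\T$ be a tree such that
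$$Z_Q:=\{z\in Z:\dist(\pi(z),Q)\leq\epsilon_Q^2\}$$
is nonempty for every $Q\in\T$. Then $\|\T\|_n\leq C(\diam Z+\epsilon_0)$.
\end{prop}
\textbf{Proof:} We may assume that $\T$ is finite. Put $R:=\diam Z+\epsilon_0$ and $d:=\dist(\cdot,Z)$. Theorem \ref{thm:whitney} with $L=0$ extends $\pi$ to a mapping $A:\R^n\to\R^k$ such that
$$\|\nabla A(x)\|\leq Cd(x),\qquad|A(x)-\pi(z)|\leq C|x-z|^2\quad(z\in Z).$$

\emph{Step 1: an estimate for open sets.} For a bounded open set $\Omega$, let $d_\Omega:=\dist(\cdot,\R^n\setminus\Omega)$ and
$$U_Q(\Omega):=\{x:\dist(x,Z_Q)<\epsilon_Q,\ B(x,\epsilon_Q)\subset\Omega\}.$$
On this set $|A-o_Q|\leq C_1\epsilon_Q^2$, where $C_1$ depends only on $m$ and $n$. Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be affine on $[1,2]$. Define
$$u_Q:=\chi\Big(\frac{|A-o_Q|}{C_1\epsilon_Q^2}\Big)\,\chi\Big(\frac d{\epsilon_Q}\Big)\Big(1-\chi\Big(\frac{2d_\Omega}{\epsilon_Q}\Big)\Big).$$
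This function is Lipschitz, has compact support in $\Omega$, and equals $1$ on $U_Q(\Omega)$. The product rule gives, almost everywhere,
$$\epsilon_Q|\nabla u_Q|\leq C\,\one_{\{|A-o_Q|\leq2C_1\epsilon_Q^2\}}\Big(\frac d{\epsilon_Q}\one_{\{d\leq2\epsilon_Q\}}+\one_{\{\epsilon_Q\leq d\leq2\epsilon_Q\}}+\one_{\{\epsilon_Q/2\leq d_\Omega\leq\epsilon_Q\}}\Big).$$
At a given point, the first indicator is nonzero for at most $C$ cubes of each generation. Since $\epsilon_Q=2^{-j/2}\epsilon_0$ in generation $j$, each of the three terms in parentheses has sum at most $C$ over the generations. Therefore
\begin{equation}\label{eq:grad}
\sum_{Q\in\T}\epsilon_Q\int|\nabla u_Q|\leq C|\Omega|.
\end{equation}

If $n=1$, let $\Omega$ be the open $\epsilon_0$-neighborhood of $Z$. Then $U_Q(\Omega)\supset Z_Q\neq\emptyset$, so $\int|u_Q'|\geq2$. Hence $\|\T\|_1=\sum\epsilon_Q\leq CR$, as required. From now on let $n\geq2$. The Sobolev inequality $\|u\|_{1/\beta}\leq C\|\nabla u\|_1$ and \eqref{eq:grad} give
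\begin{equation}\label{eq:open}
\sum_{Q\in\T}\epsilon_Q|U_Q(\Omega)|^\beta\leq C|\Omega|.
\end{equation}

\emph{Step 2: from sets to weights.} Let $\nu$ be a probability vector on the leaves. Choose $z_L\in Z_L$ for each leaf $L$, and let $\tilde\nu$ be the measure obtained by placing mass $\nu_L$ at $z_L$. Note that $z_L\in Z_Q$ whenever $L\subset Q$. The function
$$\phi_Q:=\frac1{|B(0,\epsilon_Q)|}\sum_{L\subset Q}\nu_L\one_{B(z_L,\epsilon_Q)}$$
has integral $\nu(Q)$.

For $\tau>0$, let $\Omega_\tau$ be the union of all open balls $B$ of radius at most $\epsilon_0$ with $\tilde\nu(B)>\tau^{1/\beta}|B|$. Each of these balls meets $Z$. Together with the Vitali covering lemma, this yields
$$|\Omega_\tau|\leq C\min\{R^n,\tau^{-1/\beta}\}.$$
If $\phi_Q(x)^\beta>\tau$, then $B(x,\epsilon_Q)$ is one of these balls and meets $Z_Q$, so $x\in U_Q(\Omega_\tau)$. By Minkowski's integral inequality,
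$$\nu(Q)^\beta=\|\phi_Q^\beta\|_{1/\beta}\leq\int_0^\infty|\{\phi_Q^\beta>\tau\}|^\beta\,d\tau\leq\int_0^\infty|U_Q(\Omega_\tau)|^\beta\,d\tau.$$
Multiply by $\epsilon_Q$, sum over $Q$, and apply \eqref{eq:open}. Splitting the integral at $\tau=R^{1-n}$, we find
$$\sum_{Q\in\T}\epsilon_Q\nu(Q)^\beta\leq C\int_0^\infty\min\{R^n,\tau^{-n/(n-1)}\}\,d\tau=CnR.$$
The result follows from \eqref{eq:var}.\qed

\begin{thm}\textbf{[Lower bound]}\label{thm:lower}
Let $f_1,\ldots,f_m$ be admissible on $\R^n$, and suppose that $E(v)$ has at least two points. Then
$$\diam\Phi(\Lambda)\geq\frac{\|\T(E(v))\|_n}{C\sqrt r}.$$
\end{thm}
\textbf{Proof:} For each $p\in E(v)$, choose a minimizer $x_p$ on a plateau with slope $p$. Lemma \ref{lem:plateau} and \eqref{eq:increment}, used in both directions, give $|g_i(x_p)-g_i(x_{p'})|\leq\frac r2|x_p-x_{p'}|^2$. Hence
$$|p-p'|=|a(x_p)-a(x_{p'})|\leq\sqrt k\,r|x_p-x_{p'}|^2.$$
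Apply Proposition \ref{prop:lower} to the set $Z$ of points $z_p:=k^{1/4}\sqrt r\,x_p$, with $\pi(z_p):=p$. The term $\epsilon_0$ is absorbed, because $\epsilon_0^2\leq2\diam E(v)\leq2(\diam Z)^2$.\qed

\section{Sharpness}\label{sharp}
To match Theorem \ref{thm:lower}, we first decide where the minimizers will lie and then construct the functions. The first task uses the Knaster--Kuratowski--Mazurkiewicz (KKM) theorem \cite{KKM}: closed subsets $F_1,\ldots,F_N$ of the unit simplex in $\R^N$ have a common point, provided that each $\nu$ in the simplex belongs to some $F_i$ with $\nu_i>0$.

\begin{prop}\label{prop:pack}
Let $\T$ be a tree with $S:=\|\T\|_n<\infty$. Then there is a mapping $\sigma:Q_0\to[0,CS]^n$ such that
\begin{equation}\label{eq:sep}
|\sigma(p)-\sigma(p')|\geq\epsilon_Q+\epsilon_{Q'}
\end{equation}
whenever $Q,Q'\in\T$ are disjoint, $p\in Q$, and $p'\in Q'$.
\end{prop}
\textbf{Proof:} Each constraint \eqref{eq:sep} defines a closed subset of the compact product space $([0,CS]^n)^{Q_0}$. It therefore suffices to treat finite trees.

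Let $\zeta:[0,1)^n\to[0,1)$ interleave the binary digits of the coordinates. The preimage of an interval $[i2^{-nj},(i+1)2^{-nj})$ is a cube of side $2^{-j}$, so $\zeta$ preserves measure. Say that $x$ is \emph{$\eta$-deep} in a set $W$ if $|B(x,\eta)\setminus W|=0$. We claim that, for every interval $J\subset[0,1)$,
\begin{equation}\label{eq:deep}
|\{x\in\zeta^{-1}(J):x\mbox{ is not $\eta$-deep in }\zeta^{-1}(J)\}|\leq C_2\,\eta|J|^\beta,
\end{equation}
where $C_2$ depends only on $n$. For $n=1$ the left side is at most $2\eta$. For $n\geq2$, decompose $J$ into maximal intervals of the above form. This expresses $\zeta^{-1}(J)$, up to a null set, as a union of cubes with at most $2^{n+1}$ of each side $2^{-j}\leq|J|^{1/n}$. The points of such a cube within $\eta$ of its boundary have measure at most $2n\eta2^{-j(n-1)}$. Summing over $j$ proves the claim.

Number the leaves $L_1,\ldots,L_N$ so that those inside any given $Q\in\T$ are consecutive. For a probability vector $\nu$, cut $[0,1)$ into consecutive half-open intervals of lengths $\nu_1,\ldots,\nu_N$. The intervals belonging to the leaves inside $Q$ form one interval of length $\nu(Q)$. Let $W_Q(\nu)$ be its preimage under $\zeta$, and put $\eta_Q:=\epsilon_Q/(2C_2S)$.

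Let $F_i$ be the set of those $\nu$ for which some $x\in[0,1]^n$ is $\eta_Q$-deep in $W_Q(\nu)$ simultaneously for all $Q\in\T$ containing $L_i$. This set is closed, because $[0,1]^n$ is compact and $|B(x,\eta_Q)\setminus W_Q(\nu)|$ is continuous in $(x,\nu)$.

Fix $\nu$. By \eqref{eq:deep} and \eqref{eq:var}, the points that lie in some $W_Q(\nu)$ without being $\eta_Q$-deep in it have total measure at most
$$\sum_{Q\in\T}C_2\eta_Q\nu(Q)^\beta\leq\frac12.$$
Any other point of $[0,1)^n$ lies in some $W_{L_i}(\nu)$ with $\nu_i>0$, and shows that $\nu\in F_i$. The KKM theorem now provides a single $\nu\in\bigcap_iF_i$. Let $x_1,\ldots,x_N$ be corresponding points.

If $L_i\subset Q$ and $L_j\subset Q'$ with $Q,Q'\in\T$ disjoint, then $W_Q(\nu)$ and $W_{Q'}(\nu)$ are disjoint. So the balls $B(x_i,\eta_Q)$ and $B(x_j,\eta_{Q'})$ meet in a null set, which means that $|x_i-x_j|\geq\eta_Q+\eta_{Q'}$. For $p\in Q_0$, choose a leaf $L_i$ inside the smallest member of $\T$ containing $p$, and set $\sigma(p):=2C_2Sx_i$.\qed\medskip

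The next lemma assembles regular functions from well-separated pieces.

\begin{lem}\label{lem:glue}
Let $v:\Lambda\to\R$ and $M>0$. Let $(X_j)$ be any family of disjoint nonempty subsets of $\R^n$ with bounded union $X$, and let $\gamma_j:\R^n\to\R^m$ be differentiable with $\Lip\nabla\gamma_j\leq M$. Suppose that
\begin{enumerate}
\item if $j\neq l$, $x\in X_j$, and $y\in X_l$, then $|\gamma_j(x)-\gamma_l(y)|\leq M|x-y|^2$ and $\|\nabla\gamma_j(x)\|\leq M|x-y|$;
\item for every $\lambda\in\Lambda$, one has $\langle\lambda,\gamma_j\rangle\geq v(\lambda)$ on $\R^n$ for all $j$, and $\inf_j\inf_{X_j}\langle\lambda,\gamma_j\rangle=v(\lambda)$.
\end{enumerate}
Then $v$ is the optimal value for some regular $f_1,\ldots,f_m$ with $\diam\Phi(\Lambda)\leq C\sqrt{M/r}\,\diam X$.
\end{lem}
\textbf{Proof:} The data $(\gamma_j,\nabla\gamma_j)$ on the sets $X_j$ satisfy the hypotheses of Theorem \ref{thm:whitney} with constant $2M$. Let $\gamma$ be the extension, and let $\psi$ be as in that theorem. Since $\gamma$ and $\gamma_j$ agree to first order on $X_j$, we have $|\gamma-\gamma_j|\leq C_3M\dist(\cdot,X_j)^2$ for a constant $C_3$ depending only on $m$ and $n$. By Condition 2, $\langle\lambda,\gamma\rangle\geq v(\lambda)-C_3M\dist(\cdot,X)^2$. Hence
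$$\hat g:=\gamma+(C_3+1)M\psi\cdot(1,\ldots,1)$$
satisfies $\langle\lambda,\hat g\rangle\geq v(\lambda)+M\dist(\cdot,X)^2$, and it equals $\gamma_j$ on $X_j$. So $\langle\lambda,\hat g\rangle$ is level-bounded, its minimum is $v(\lambda)$, and its minimizers lie in the closure of $X$.

Set $g(x):=\hat g(x/\kappa)$, where $\kappa=C\sqrt{M/r}$ is large enough that $\Lip\nabla g_i\leq r/2$ for all $i$. Define
$$f_i(y):=\sup_x\Big\{g_i(x)-\frac r2|x-y|^2\Big\}.$$
The expression in braces is strongly concave in $x$. Thus $f_i$ is finite, and $f_i(y)+\frac r2|x-y|^2\geq g_i(x)$ with equality exactly when $y=x-\nabla g_i(x)/r$. That is,
$$e_rf_i=g_i,\qquad P_rf_i=\Id-\frac1r\nabla g_i.$$
Also, $f_i\geq g_i$ is level-bounded, and $f_i+\frac r2q$ is a supremum of affine functions. Lemma \ref{lem:reduce} completes the proof.\qed\medskip

The pieces will take their values in one fixed surface. For concave, Lipschitz $v$ and $p\in\R^k$, put
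$$h(p):=\max_{t\in\Lambda}\{v(t)-\langle t,p\rangle\},\qquad\Gamma(p):=(h(p)+p_1,\ldots,h(p)+p_k,h(p)).$$
Then $\Lip\Gamma\leq C$, and
\begin{equation}\label{eq:Gamma}
\langle\lambda,\Gamma(p)\rangle=h(p)+\langle t,p\rangle\geq v(t),
\end{equation}
with equality exactly when $p$ is a supergradient of $v$ at $t$.

\begin{thm}\textbf{[Sharpness]}\label{thm:upper}
Let $v:\Lambda\to\R$ be concave, Lipschitz, terraced, and not affine. Then $v$ is the optimal value for some admissible functions on $\R^n$ if and only if $\|\T(E(v))\|_n<\infty$. In that case the functions can be chosen regular, with
$$\diam\Phi(\Lambda)\leq\frac{C\|\T(E(v))\|_n}{\sqrt r}.$$
\end{thm}
\textbf{Proof:} Necessity is Theorem \ref{thm:lower}. For sufficiency, take $\sigma$ from Proposition \ref{prop:pack}. For $p\in E(v)$, let $X_p:=\{\sigma(p)\}$ and let $\gamma_p$ be the constant $\Gamma(p)$. Distinct $p,p'\in E(v)$ lie in distinct children $Q,Q'$ of some cube, so
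$$|\Gamma(p)-\Gamma(p')|\leq C\epsilon_Q^2\leq C|\sigma(p)-\sigma(p')|^2.$$
This is Condition 1 of Lemma \ref{lem:glue} with $M=C$. By \eqref{eq:Gamma}, the Lipschitz function $\lambda\mapsto\inf_{p\in E(v)}\langle\lambda,\Gamma(p)\rangle$ equals $v$ on every plateau, and hence on $\Lambda$. This gives Condition 2.\qed\medskip

The two propositions also yield a statement about critical values that does not involve averages.

\begin{cor}\label{cor:sard}
Let $E\subset\R^k$ be bounded, with at least two points. There exist a $\mathcal C^{1+}$ mapping $A:\R^n\to\R^k$ and a bounded set $Z$ with $A(Z)=E$ and $\nabla A=0$ on $Z$ if and only if $\|\T(E)\|_n<\infty$.
\end{cor}
\textbf{Proof:} Given $A$ and $Z$, Taylor's formula gives $|A(z)-A(z')|\leq M|z-z'|^2$ on $Z$ for some $M$. Apply Proposition \ref{prop:lower} to a dilate of $Z$. Conversely, Proposition \ref{prop:pack} gives $|p-p'|\leq C|\sigma(p)-\sigma(p')|^2$ on $E$. Extend the mapping $\sigma(p)\mapsto p$ from $Z:=\sigma(E)$ by Theorem \ref{thm:whitney}, with $L=0$.\qed

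\section{Two Functions}\label{two}
When $m=2$, we can drop the assumption that $v$ is terraced. The tree must then record the slopes near which $v'$ changes slowly, as well as those at which it is constant. In this section $\lambda=(t,1-t)$ with $t\in[0,1]$, and $a=g_1-g_2$.

\begin{df}
Let $v:[0,1]\to\R$ be concave, Lipschitz, and not affine. Let $\mu$ be the distribution of its slope, $\mu(J):=|\{t:v'(t)\in J\}|$. Choose a root $I_0$ that contains $[v'(1),v'(0)]$ and is at most twice as long. The tree $\T_v$ consists of the dyadic intervals $I$ such that
\begin{equation}\label{eq:slow}
\mu(J)\geq\frac{|J|}{|I|}\quad\mbox{for some dyadic interval }J\subset I.
\end{equation}
\end{df}

Here $J=I$ is allowed. The family $\T_v$ is a tree because \eqref{eq:slow} holds for $I=J=I_0$ and passes from any interval to its parent.

\begin{thm}\textbf{[Optimal values for two functions]}\label{thm:two}
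Let $v:[0,1]\to\R$ be concave, Lipschitz, and not affine. Every admissible pair on $\R^n$ with optimal value $v$ satisfies
$$\diam\Phi(\Lambda)\geq\frac{\|\T_v\|_n}{C\sqrt r}.$$
Conversely, if $\|\T_v\|_n<\infty$, then some regular pair on $\R^n$ has optimal value $v$ and $\diam\Phi(\Lambda)\leq C\|\T_v\|_n/\sqrt r$.
\end{thm}
\textbf{Proof:} \emph{The lower bound.} Write $D:=\diam\Phi(\Lambda)$. Let $I\in\T_v$, with $J$ as in \eqref{eq:slow}. Up to a countable set, $\{v'\in J\}$ is an interval $(t-\theta,t+\theta)$, where $2\theta=\mu(J)$. Choose $x_I\in\Phi(t)$ and $y_i\in P_rf_i(x_I)$. The supergradient $a(x_I)$ lies in $\bar J$. By \eqref{eq:descent} at $t$, we have $x_I=ty_1+(1-t)y_2$. By \eqref{eq:descent} at $t+\theta$,
$$v(t)+\theta\big(a(x_I)-|J|\big)\leq v(t+\theta)\leq v(t)+\theta a(x_I)-\frac r2\theta^2|y_1-y_2|^2.$$
Therefore $r|y_1-y_2|^2\leq4|J|/\mu(J)\leq4|I|$. Since $|x_I-y_i|\leq|y_1-y_2|$, inequality \eqref{eq:increment} gives
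\begin{equation}\label{eq:xI}
g_i(x)-g_i(x_I)\leq2\sqrt{r|I|}\,|x-x_I|+\frac r2|x-x_I|^2\qquad(x\in\R^n,\ i=1,2).
\end{equation}

For $I=I_0$ take $J=I_0$, so that $t=\frac12$. The two increments in \eqref{eq:xI} then have a nonnegative sum, so the right side also bounds their absolute values. Each slope $v'(t')$ with $0<t'<1$ equals $a(x)$ for some $x\in\Phi(\Lambda)$. Hence
$$|I_0|\leq2\big(v'(0)-v'(1)\big)\leq16\sqrt{r|I_0|}\,D+4rD^2,$$
and so $\epsilon_0\leq C\sqrt r\,D$.

Now let $\T'$ be a finite subtree of $\T_v$. Go through its intervals in order of nondecreasing length, and keep $I$ unless a previously kept $I'$ satisfies $|a(x_I)-a(x_{I'})|\leq|I|$. For distinct kept intervals $I$ and $I'$, the number $\Delta:=|a(x_I)-a(x_{I'})|$ exceeds both lengths. Using \eqref{eq:xI} in both directions, we get
$$\Delta\leq4\sqrt{r\Delta}\,|x_I-x_{I'}|+r|x_I-x_{I'}|^2,$$
which implies $\Delta\leq25r|x_I-x_{I'}|^2$. Each $I\in\T'$ lies within distance $|I|$ of $a(x_{I'})$ for some kept $I'$. So Proposition \ref{prop:lower} applies to the points $5\sqrt r\,x_I$ with values $a(x_I)$, where $I$ ranges over the kept intervals. It gives $\|\T'\|_n\leq C\sqrt r\,D$, as required.

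\emph{The construction.} Let $\T^+$ consist of the members of $\T_v$ and all their children. The new children of an interval $I$ add at most $\sqrt2\,\epsilon_I$ in \eqref{eq:rec}. Induction on finite subtrees therefore gives $\|\T^+\|_n\leq3\|\T_v\|_n$. Take $\sigma$ from Proposition \ref{prop:pack} for $\T^+$.

The intervals in $\T^+\setminus\T_v$ are disjoint. We regard each of them, and each remaining point of $I_0$, as a piece. Every dyadic interval containing a piece belongs to $\T^+$. For a point piece $p$, let $X_p:=\{\sigma(p)\}$ and $\gamma_p:\equiv\Gamma(p)$. For an interval piece $I$, let $X_I$ be the closed ball with center $\sigma(o_I)$ and radius $\epsilon_I/2$, and define
$$\alpha_I(x):=o_I+\frac{|I|}2\sin\Big(\frac{4\,(x-\sigma(o_I))_1}{\epsilon_I}\Big),\qquad\gamma_I:=\Gamma\circ\alpha_I,$$
where $(\cdot)_1$ is the first coordinate. Then $\alpha_I$ maps both $X_I$ and $\R^n$ onto $\bar I$, with $|\nabla\alpha_I|\leq2\epsilon_I$ and $\Lip\nabla\alpha_I\leq8$.

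The maximum defining $h(p)$ is attained at $t=\mu((p,\infty))$, so $h'(p)=-\mu((p,\infty))$ almost everywhere. Because $I\notin\T_v$, the measure $\mu$ has density at most $1/|I|$ on $I$. Thus the restriction of $\Gamma$ to $\bar I$ is differentiable, and its derivative has Lipschitz constant at most $C/|I|$. The chain rule yields
$$\|\nabla\gamma_I\|\leq C\epsilon_I,\qquad\Lip\nabla\gamma_I\leq C.$$

Two distinct pieces lie in distinct children $Q,Q'\in\T^+$ of some interval. By \eqref{eq:sep}, their sets in $\R^n$ are at least $\epsilon_Q$ apart. The values of their mappings differ by at most $C\epsilon_Q^2$, and the derivatives have norm at most $C\epsilon_Q$. This is Condition 1 of Lemma \ref{lem:glue} with $M=C$. Condition 2 follows from \eqref{eq:Gamma}, since the pieces cover $I_0$ and $v$ has a supergradient in $I_0$ at every $t$. Finally, $\diam X\leq C\|\T^+\|_n+\epsilon_0\leq C\|\T_v\|_n$.\qed

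\section{Examples}\label{example}
Every tree has $N_j\leq2^{kj}$. By \eqref{eq:count}, our finiteness conditions therefore hold automatically when $n>2k$. The examples below show what they require in lower dimensions.

We begin with finitely many jumps. Let $N=2^l$ with $l\geq1$, let $E=\{0,\frac1N,\ldots,\frac{N-1}N\}^k$, and write $\one=(1,\ldots,1)\in\R^k$. Define
$$v_N(t):=\min_{p\in E}\Big\{\langle t,p\rangle+\frac1{2m}|p-\one|^2\Big\}.$$
At the interior weight $t=(\one-p)/m$, the minimum is attained only at $p$. So $v_N$ is terraced and $E(v_N)=E$. With root $[0,1)^k$, the case of equality in \eqref{eq:count} gives
$$\|\T(E)\|_n=\sum_{j\geq0}2^{-j/2}\,2^{k\min\{j,l\}/n}.$$
Theorems \ref{thm:lower} and \ref{thm:upper} now yield the following.

\begin{cor}
Among admissible functions on $\R^n$ with optimal value $v_N$, the infimum of $\sqrt r\,\diam\Phi(\Lambda)$ is, up to factors depending only on $m$ and $n$,
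$$\begin{cases}N^{\frac{m-1}n-\frac12},&n<2m-2,\\ \log N,&n=2m-2,\\ 1,&n>2m-2.\end{cases}$$
\end{cor}

Next let $m=2$, and replace the single jump of \cite[\S5]{HP} by a sequence of jumps. Take $0=t_0<t_1<\cdots$ with $t_j\to1$, and $c_j>0$ with $\sum c_j^2<\infty$. Let $v$ be continuous on $[0,1]$, with
\begin{equation}\label{eq:seq}
v'=p_j:=\sum_{i\geq j}c_i^2\quad\mbox{on }(t_{j-1},t_j).
\end{equation}
If $v$ is the optimal value of an admissible pair, Lemma \ref{lem:plateau} shows that $\Phi$ rests on each of these intervals. At $t_j$ it jumps, and the value of $f_1-f_2$ at the minimizers drops by $c_j^2$. Summability of the $c_j^2$ is necessary for such behavior, because $v$ must be Lipschitz. The normalization $p_j\to0$ only amounts to adding a constant to $f_1$.

Put $E:=\{p_1,p_2,\ldots\}$, which is a reflection of the set of partial sums of $\sum c_j^2$. We use Paszkiewicz's theorem in the form given by Bednorz.

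\begin{thm}[\cite{Pas,Bed}]\label{thm:pas}
The series $\sum c_j\varphi_j$ converges almost everywhere for every orthonormal sequence $(\varphi_j)$ on a probability space if and only if some probability measure $\omega$ on $E$ satisfies
\begin{equation}\label{eq:major}
\sup_{p\in E}\int_0^{\sqrt{\diam E}}\omega\big([p-\epsilon^2,p+\epsilon^2]\big)^{-1/2}\,d\epsilon<\infty.
\end{equation}
\end{thm}

\begin{thm}\textbf{[Sequences of jumps]}\label{thm:seq}
Let $v$ be given by \eqref{eq:seq}. Then $v$ is the optimal value of an admissible pair on $\R^n$, or equivalently of a regular pair,
\begin{enumerate}
\item for $n=1$, if and only if $\sum c_j<\infty$;
\item for $n=2$, if and only if $\sum c_j\varphi_j$ converges almost everywhere for every orthonormal sequence $(\varphi_j)$;
\item for $n\geq3$, always.
\end{enumerate}
\end{thm}
\textbf{Proof:} The function $v$ is terraced and $E(v)=E$. Let $\T=\T(E)$, with root $[0,2p_1)$. By Theorem \ref{thm:upper}, we must decide when $\|\T\|_n<\infty$. Part 3 follows from \eqref{eq:count}.

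For Part 1, recall that $\|\T\|_1=\sum_{Q\in\T}\epsilon_Q$. The smallest dyadic interval containing $p_j$ and $p_{j+1}$ has length at least $c_j^2$, and its midpoint lies in $(p_{j+1},p_j]$. These intervals are thus distinct, and $\sum c_j\leq\|\T\|_1$. Conversely, the members of $\T$ of length $\ell$ lie in the $\ell$-neighborhood of $E$, so there are at most $2+\sum_j\min\{c_j^2/\ell,2\}$ of them. Multiplying by $\sqrt\ell$ and summing over the dyadic lengths gives $\|\T\|_1\leq C(\epsilon_0+\sum c_j)$.

For Part 2, we show that \eqref{eq:major} is equivalent to $\|\T\|_2<\infty$. Suppose that $\omega$ satisfies \eqref{eq:major}. The upper limit of integration may be raised to $\epsilon_0$, since the integrand equals $1$ on the added range. Let $3Q$ be the union of $Q$ and its two neighbors of the same length. Integrating over the ranges $\epsilon_Q/\sqrt2\leq\epsilon\leq\epsilon_Q$, we find $K<\infty$ such that
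$$\sum_{Q\ni p}\epsilon_Q\,\omega(3Q)^{-1/2}\leq K\qquad(p\in E).$$
Truncate $\T$ at any generation to obtain $\T'$. Let $S=\|\T'\|_2$, and let $\nu$ attain the maximum in \eqref{eq:var}. Averaging the last inequality over the leaves, and applying \eqref{eq:var} to $\omega$, gives
$$\sum_{Q\in\T'}\epsilon_Q\frac{\nu(Q)}{\omega(3Q)^{1/2}}\leq K,\qquad\sum_{Q\in\T'}\epsilon_Q\,\omega(3Q)^{1/2}\leq3\sum_{Q\in\T'}\epsilon_Q\,\omega(Q)^{1/2}\leq3S.$$
By the Cauchy--Schwarz inequality, $S^2\leq3KS$. Hence $\|\T\|_2\leq3K$.

Conversely, suppose that $\|\T\|_2<\infty$. Passing to the limit over truncations defines finite numbers $s(Q)$ that satisfy \eqref{eq:rec} on $\T$. Put $\nu(Q_0):=1$, and for each child $Q'\in\T$ of $Q$ put
$$\nu(Q'):=\nu(Q)\frac{s(Q')^2}{(s(Q)-\epsilon_Q)^2}.$$
Then $\nu$ is additive over children, and $\epsilon_Q\nu(Q)^{-1/2}=s(Q)\nu(Q)^{-1/2}-s(Q')\nu(Q')^{-1/2}$. Telescoping gives
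$$\sum_{Q\ni p}\epsilon_Q\nu(Q)^{-1/2}\leq\|\T\|_2\qquad(p\in E).$$

Each $p\in E$ is isolated, so $\nu(Q)$ is eventually constant as $Q$ shrinks to $p$. Place that constant mass at $p$. These masses total at most $1$. They give measure $\nu(Q)$ to every $Q\in\T$ with $0\notin Q$, because such an interval contains only finitely many points of $E$. For each $j\geq0$, add a further mass $(j+1)^{-2}$ at a point of $E$ in the generation-$j$ interval containing $0$. The resulting finite measure $\omega$ satisfies
$$\sum_{Q\ni p}\epsilon_Q\,\omega(Q)^{-1/2}\leq\|\T\|_2+\epsilon_0\sum_{j\geq0}(j+1)2^{-j/2}\qquad(p\in E).$$
If $p\in Q$ and $\epsilon_Q\leq\epsilon\leq\sqrt2\,\epsilon_Q$, then $Q\subset[p-\epsilon^2,p+\epsilon^2]$. So \eqref{eq:major} holds after $\omega$ is normalized. Theorem \ref{thm:pas} completes the proof.\qed\medskip

For nonincreasing $(c_j)$, the theorems of Rademacher--Menshov and Tandori \cite{KS,Tan} say that the condition in Part 2 is equivalent to $\sum c_j^2\log^2j<\infty$. Consider, then, jumps of sizes
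$$c_j^2=\frac1{j\log^\alpha(j+1)},\qquad\alpha>1.$$
No admissible pair on the line produces the function \eqref{eq:seq}. A pair in the plane does so exactly when $\alpha>3$, and a pair in $\R^3$ does so for every $\alpha>1$.

\section{Conclusion}
When the minimizers of the NC-proximal average exist and stay bounded, the dimension limits how they can jump, and the recursion \eqref{eq:rec} measures this limit. For two functions, and for terraced optimal values with any number of functions, the resulting conditions are necessary and sufficient and the diameter bounds are sharp up to constants. In these cases, any optimal value produced by admissible functions is also produced by regular ones, so the stability hypotheses of \cite{HP} place no further restriction on it. For three or more functions and an optimal value that is not terraced, Theorem \ref{thm:lower} remains a necessary condition, but we do not have a characterization.

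\begin{thebibliography}{99}
\bibitem{BCIS} M. B\u{a}doiu, J. Chuzhoy, P. Indyk, and A. Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. In \emph{Proc. 22nd Symposium on Computational Geometry}, 187--196, 2006.
\bibitem{Bates} S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proc. Amer. Math. Soc.}, 117:279--283, 1993.
\bibitem{BN} S. M. Bates and A. Norton. On sets of critical values in the real line. \emph{Duke Math. J.}, 83:399--413, 1996.
\bibitem{proxbas} H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: basic theory. \emph{SIAM J. Optim.}, 19:766--785, 2008.
\bibitem{howto} H. H. Bauschke, Y. Lucet, and M. Trienis. How to transform one convex function continuously into another. \emph{SIAM Rev.}, 50:115--132, 2008.
\bibitem{Bed} W. Bednorz. The complete characterization of a.s. convergence of orthogonal series. \emph{Ann. Probab.}, 41:1055--1071, 2013.
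\bibitem{CWP} J. Chen, X. Wang, and C. Planiden. A proximal average for prox-bounded functions. \emph{SIAM J. Optim.}, 30:1366--1390, 2020. Section numbers refer to arXiv:1909.06221.
\bibitem{Gla} G. Glaeser. \'Etude de quelques alg\`ebres tayloriennes. \emph{J. Analyse Math.}, 6:1--124, 1958.
\bibitem{optval} R. Goebel, W. Hare, and X. Wang. The optimal value and optimal solutions of the proximal average of convex functions. \emph{Nonlinear Anal.}, 75:1290--1304, 2012.
\bibitem{HKK} P. Haj\l asz, M. V. Korobkov, and J. Kristensen. A bridge between Dubovitski\u{\i}--Federer theorems and the coarea formula. arXiv:1603.05858.
\bibitem{proxave} W. Hare. A proximal average for nonconvex functions: a proximal stability perspective. \emph{SIAM J. Optim.}, 20:650--666, 2009.
\bibitem{HP} W. Hare and C. Planiden. The NC-proximal average for multiple functions. \emph{Optim. Lett.}, 8:849--860, 2014. Numbering refers to arXiv:1909.06222.
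\bibitem{KS} B. S. Kashin and A. A. Saakyan. \emph{Orthogonal Series}. American Mathematical Society, 1989.
\bibitem{KKM} B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.}, 14:132--137, 1929.
\bibitem{Pas} A. Paszkiewicz. A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures. \emph{Invent. Math.}, 180:55--110, 2010.
\bibitem{RW} R. T. Rockafellar and R. J-B Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Stein} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{Tal} M. Talagrand. Sample boundedness of stochastic processes under increment conditions. \emph{Ann. Probab.}, 18:1--49, 1990.
\bibitem{Tan} K. Tandori. \"Uber die orthogonalen Funktionen. I. \emph{Acta Sci. Math. (Szeged)}, 18:57--130, 1957.
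\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.
\bibitem{Yom} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.
\end{thebibliography}
\end{document}
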